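\documentclass[11pt]{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black,urlcolor=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\word}{\mathsf{w}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{\textbf{Proof-Carrying Sobolev Approximation:}\\
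\textbf{Persistent Certificates at Sharp Entropy Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under hypotheses on the mesh and the encoding, Ball\'us Santacana compiled local
approximation evidence for $f\in W^{r,2}(0,1)$, $r\ge2$, into $W^{1,2}$ certificates of
$O(\varepsilon^{-1/(r-1)}\log(1/\varepsilon))$ bits that carry their refinement history.
We determine the optimal size of certificates with such a history.  If
$|f|_{W^{r,2}}\le R$ and the $L^2$ norm is bounded, the same evidence can be compiled into
certificates of at most
\[
 \frac{r-1}{\pi\ln2}\Bigl(\frac R\varepsilon\Bigr)^{1/(r-1)}
 +O\bigl(\varepsilon^{-65/(66(r-1))}\bigr)
\]
bits, each of which has the certificates for all larger tolerances as prefixes.  No format
that determines its approximant has a smaller worst-case leading constant.  The compiler
is deterministic, makes no query to a target name, and runs in time polynomial in
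$1/\varepsilon$ and the length of the supplied data it reads.  The theorem extends to
approximation of $W^{r,2}$ functions in $W^{s,2}$, for integers $0\le s<r$, on cubes of
every dimension.

Our certificates use a compressed code, which is unpacked before the leaves of the
derivation are checked.  The leaves are consequences of the supplied evidence rather than
copies of it; we show that copying forces the logarithm.  The main tool is a deterministic
worst-case form of polar coding.  It covers a Euclidean ball in polynomial time at the
volume bound, up to a power-saving error.
\end{abstract}

\section{Introduction}\label{sec:intro}

An approximant can be delivered together with a finite derivation of its error bound.
Ball\'us Santacana~\cite{Ballus} asked what this costs when the derivation extends over a
whole refinement process.  The main theorem of that paper~\cite[Thm.~7.4]{Ballus} starts
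from certified local approximants of $f\in W^{r,2}(0,1)$ on quasi-uniform covers with $M_n$
patches and $O(\beta_n)$ bits per patch.  Without querying a separate name of $f$, it
produces a $W^{1,2}$ certificate whose size, history included, is
$O(B_{m(\varepsilon)})$.  Here $B_n\asymp M_n\beta_n$ is the length of the ordinary
coefficient list and $m(\varepsilon)$ is the level that reaches accuracy $\varepsilon$.
For $\beta_n=O(n+1)$ the bound is $O(\varepsilon^{-1/(r-1)}\log(1/\varepsilon))$.  Lower
bounds, higher dimensions, and nongeometric refinement are left
untreated~\cite[\S12]{Ballus}.

For approximants that carry no derivation, two better benchmarks are known.  Explicit
encoders remove the logarithm and reach the metric entropy up to a constant
factor~\cite{BirmanSolomjak,CDDD,BauerEtAl}.  In the Hilbert case the leading constant of
the entropy is also known~\cite{Donoho,LuschgyPages,AllardBolcskei24}.  The coverings behind
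that constant are chosen separately for each $\varepsilon$, and their existence proofs
provide no efficient encoder.

We show that the sharp constant is attained by a deterministic polynomial-time compiler, at
all tolerances along a single string, with the derivation included.  For $|f|_{W^{r,2}}\le R$
and bounded $L^2$ norm on $(0,1)^d$, with errors measured in $W^{s,2}$ and $\alpha=r-s>0$,
Theorem~\ref{thm:main} gives certificates of size at most
\begin{equation}\label{eq:kappa}
 \kappa\Bigl(\frac R\varepsilon\Bigr)^{d/\alpha}
 \Bigl(1+O\bigl(\varepsilon^{1/((65+d)\alpha)}\bigr)\Bigr),
 \qquad
 \kappa:=\frac{\alpha\,\omega_d}{d\,(2\pi)^d\ln2},
\end{equation}
where $\omega_d$ is the volume of the Euclidean unit ball.  The main term is the metric
entropy of the class.  Thus evidence, history, and efficient construction together cost
only a polynomially small fraction of what a bare approximant needs in the worst case.

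The difficulty is geometric.  Rounding coefficients one at a time covers space by boxes,
which wastes a constant number of bits per coefficient.  At the entropy scale this waste
has the order of the whole certificate.  One therefore needs almost perfect coverings of
high-dimensional balls, together with a fast way of finding a centre near \emph{every}
point.  We obtain them from Ar\i kan's polar recursion~\cite{Arikan}.  The encoder chooses
the pairing at each node after seeing the data, and it passes a linear upper bound for all
later costs down the recursion.  No distribution on the input and no shared randomness are
needed.

Our format differs from that of~\cite{Ballus} in two respects.  First, the approximants are
stored in compressed form and have to be unpacked before they are compared with other
codes.  The unpacking time exceeds the size bound by a power that can be made arbitrarily
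small, at the price of a weaker error exponent in~\eqref{eq:kappa}.  Second, the leaves of
the derivation are local bounds deduced from the supplied evidence, and the supplied
records themselves are not copied.  Proposition~\ref{prop:verbatim} shows that no format
which copies them can remove the logarithm.

\paragraph{Contributions.}
The results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt,topsep=3pt]
\item A deterministic polynomial-time rounding of $m$ prescribed means to signs, for which
description length plus any given linear cost is at most the information-theoretic value
plus $O(m^{10/11}\log m)$ (Theorem~\ref{thm:round}).
\item A deterministic polynomial-time encoder which, for polynomially bounded scales,
describes every $x\in\Q^m$ to within $\rho\le\norm x_2$ in
$m\log_2(\norm x_2/\rho)+O(m^{32/33}\log^2m)$ bits (Theorem~\ref{thm:cover}).
\item Nested certificates of size~\eqref{eq:kappa} on cubes of every dimension.  The size
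bound requires no quasi-uniformity, overlap bound, or bit-length bound for the supplied
evidence (Theorem~\ref{thm:main} and Corollary~\ref{cor:interval}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:evidence} defines the input and the certificates and recalls the volume
lower bound.  Sections~\ref{sec:round} and~\ref{sec:cover} prove the two finite-dimensional
theorems.  Section~\ref{sec:cube} reduces approximation on the cube to the coding of one
rational sequence, and Section~\ref{sec:main} assembles the compiler.  Earlier work is
discussed in Section~\ref{sec:related} and the limits of the result in
Section~\ref{sec:limits}.

\section{Supplied evidence and layered certificates}\label{sec:evidence}

\subsection{The Sobolev presentation}

Fix integers $d\ge1$ and $0\le s<r$, and put $\alpha=r-s$ and $\Omega=(0,1)^d$.  For open
$E\subseteq\Omega$ let
\[
 \langle g,h\rangle_{l,E}=\sum_{\mathbf i\in\{1,\dots,d\}^l}
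 \int_E\partial_{\mathbf i}g\,\partial_{\mathbf i}h,
 \qquad |g|_{l,E}^2=\langle g,g\rangle_{l,E},
 \qquad \norm g_E^2=\sum_{l=0}^s|g|_{l,E}^2.
\]
We omit $E$ when $E=\Omega$.  For $d=s=1$ this is the norm used in~\cite{Ballus}.  Given
rationals $0<R\le R_0$, set
\[
 \F=\{f\in W^{r,2}(\Omega):|f|_r\le R,\ |f|_0\le R_0\},
 \qquad \Lambda=\varepsilon^{-1/\alpha}\quad(0<\varepsilon\le1).
\]

A \emph{conventional code} on a rational box consists of a rational tensor grid and a full
list of rational polynomial coefficients on each cell, defining an element of $W^{s,2}$.
We identify a code with its function.  Squared distances between codes over rational boxes
are rational and can be computed exactly in polynomial time.  Time is counted in bit
operations on a random-access machine, and $\widetilde O$ hides polylogarithmic factors.

\subsection{Inputs and outputs of the compiler}

\begin{definition}[Supply]\label{def:supply}
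A \emph{supply} for $f$ provides, at each stage $j\ge0$, finitely many rational boxes
$V_{j,a}$ covering $\Omega$, conventional codes $f_{j,a}$ on them, and sound evidence for
rational bounds
\[
 \norm{f-f_{j,a}}_{V_{j,a}}\le\tau_{j,a},
 \qquad\text{where}\qquad \sum_a\tau_{j,a}^2\le4^{-j}.
\]
\end{definition}

Overlay all grids of stage $j$, and on each resulting cell let $f_j$ be the first code
defined there.  Norms involving $f_j$ are computed cell by cell.  For every box
$E\subseteq\Omega$, the evidence on the patches meeting $E$ gives
\begin{equation}\label{eq:supply}
 \norm{f-f_j}_E\le2^{-j}.
\end{equation}
As in~\cite{Ballus}, the equation $Q_{\rm target}=0$ says that a compiler learns about $f$
only from the supplied data and never calls a separately given name of $f$.

\begin{definition}[Layered certificate]\label{def:cert}
A format specifies, for every integer $t\ge t_0$, a partition $\mathcal E_t$ of $\Omega$
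into rational cubes and a rational unit $0<\mu_t\le1$.  A \emph{layered certificate} is a
string of self-delimiting blocks $t=t_0,\dots,T$, each with two parts.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item The \emph{code parts} of the blocks up to $t$ determine a conventional code $p_t$ on
$\Omega$.  It is produced by a fixed \emph{unpacking} algorithm that sees neither $f$ nor
the supply.
\item The \emph{evidence part} of block $t$ lists positive integers $k_E$,
$E\in\mathcal E_t$, and $K_t$.  It stands for the leaves
$\norm{f-p_t}_E\le k_E\mu_t$, the aggregation node
$\norm{f-p_t}\le\varepsilon_t:=K_t\mu_t$, and, for $t>t_0$, the transition node
$\norm{p_t-p_{t-1}}\le\varepsilon_t+\varepsilon_{t-1}$.
\end{enumerate}
Let $j_t$ be least with $2^{-j_t}\le\mu_t$.  The certificate is \emph{accepted} if it
unpacks and every block passes the \emph{leaf check} and the \emph{inference check}
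\begin{equation}\label{eq:checks}
 \norm{f_{j_t}-p_t}_E\le(k_E-2)\mu_t\quad(E\in\mathcal E_t),
 \qquad\qquad \sum_{E\in\mathcal E_t}k_E^2\le K_t^2.
\end{equation}
It is an \emph{$\varepsilon$-certificate} if in addition $\varepsilon_T<\varepsilon$.  Its
size is the length of the whole string.
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
Every assertion of an accepted certificate is true.  Moreover, let $E\in\mathcal E_t$, and
let $\nu$ be any sequence of codes with $\norm{f-\nu(i)}_E\le2^{-i}$.  Then, for $i=j_t+2$,
\begin{equation}\label{eq:primitive}
 \norm{\nu(i)-p_t}_E<k_E\mu_t-2^{-i}.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:supply} and~\eqref{eq:checks}, $\norm{f-p_t}_E\le(k_E-1)\mu_t$.  Squared norms
add over $\mathcal E_t$, which gives the aggregation node.  The transition node
and~\eqref{eq:primitive} follow from the triangle inequality, the latter because
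$2\cdot2^{-i}<\mu_t$.
\end{proof}

\begin{remark}[Provenance]\label{rem:provenance}
Inequality~\eqref{eq:primitive} is the acceptance condition of the primitive checker
in~\cite[Def.~5.1]{Ballus}.  A recipient can therefore check a leaf either against the
supplied patches that meet $E$ or, without the supply, against any fast Cauchy name of
$f|_E$.  We store neither the stage, which depends only on $t$, nor the squared distance,
which the checker computes in any case.  The edges of the derivation are determined by
position.  With these conventions a layered certificate encodes a provenance-complete
certificate in the sense of~\cite[Def.~7.1]{Ballus}: the code parts are its approximant,
and the evidence parts are its history, with the last aggregation node as witness.
\end{remark}

\subsection{The volume lower bound}

For $\xi\in\Z^d\setminus\{0\}$ and $y\ge1$ put
\[
 e_\xi(x)=\frac{\cos(2\pi\xi\cdot x)+\sin(2\pi\xi\cdot x)}
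 {\bigl(\sum_{l=0}^s(2\pi|\xi|)^{2l}\bigr)^{1/2}},
 \qquad
 A(y)=(2\pi y)^\alpha\Bigl(\sum_{l=0}^s(2\pi y)^{-2l}\Bigr)^{-1/2}.
\]
The $e_\xi$ are orthonormal for $\norm\cdot$ and orthogonal for every
$\langle\cdot,\cdot\rangle_l$, and $|e_\xi|_r=A(|\xi|)$.  The function $A$ is increasing, and
\begin{equation}\label{eq:A}
 1\le A(y)\le(2\pi y)^\alpha,\qquad A(y)=(2\pi y)^\alpha(1+O(y^{-2})).
\end{equation}
The number of $\xi$ with $0<|\xi|\le y$ is $N(y)=\omega_dy^d+O(y^{d-1})$.  The following
bound is classical (see~\cite{AllardBolcskei25}); we include its proof to fix the constant.

\begin{proposition}[Volume bound]\label{prop:lower}
Suppose binary strings are mapped in any way to elements of $W^{s,2}(\Omega)$, and every
$f\in\F$ lies within $\varepsilon$ of the image of a string of length at most $S$.  Then
\[
 S\ge\kappa(R/\varepsilon)^{d/\alpha}-O\bigl(\Lambda^{d-1}\log(2\Lambda)\bigr).
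\]
It suffices that the hypothesis hold for the trigonometric polynomials in $\F$ with
rational coefficients.
\end{proposition}

\begin{proof}
Let $Y=(R/\varepsilon)^{1/\alpha}/(2\pi)$; we may assume $Y\ge1$.  In the span of the
$e_\xi$ with $|\xi|\le Y$, the set $\{|g|_r\le R\}$ is an ellipsoid with semi-axes
$R/A(|\xi|)$.  It lies in $\F$ and the rational trigonometric polynomials are dense in it,
so it is covered by fewer than $2^{S+1}$ closed balls of radius $\varepsilon$.  Project the
centres orthogonally onto the span and compare volumes.  By~\eqref{eq:A},
\[
 S+1\ge\sum_{0<|\xi|\le Y}\alpha\log_2\frac Y{|\xi|}
 =\frac\alpha{\ln2}\int_1^Y\frac{N(y)}y\,dy
 =\frac{\alpha\omega_d}{d\ln2}Y^d+O\bigl(Y^{d-1}\log(2Y)\bigr).\qedhere
\]
\end{proof}

\section{Deterministic polar rounding}\label{sec:round}

For $\theta\in[-1,1]$ let $I(\theta)$ be one minus the entropy, in bits, of a random sign
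with mean $\theta$, and put $z(\theta)=\sqrt{1-\theta^2}$.  Then
\begin{equation}\label{eq:scalar}
 0\le I(\theta)\le\frac{\theta^2}{2\ln2}+\theta^4,
 \qquad 1-I(\theta)\le2z(\theta),
 \qquad 1\le\theta^2+z(\theta)\le\frac54.
\end{equation}
The first bound follows from the series
$I(\theta)=(\ln2)^{-1}\sum_{l\ge1}\theta^{2l}/(2l(2l-1))$, whose coefficients sum to
$I(1)=1$.  For the second, Jensen's inequality bounds the entropy of a distribution
$(p,1-p)$ by $2\log_2(\sqrt p+\sqrt{1-p})=\log_2(1+z)$.  The third holds because
$\theta^2+z=1+z-z^2$.

\subsection{One polarization step}

The first lemma collects standard facts about Ar\i kan's transform~\cite{Arikan}.

\begin{lemma}[A single pair]\label{lem:pair}
Let $U,U'$ be independent random signs with means $x,y\in(-1,1)$, and let $V=UU'$.  Then
\[
 \theta^-:=\E V=xy,\qquad
 \theta^+(v):=\E[U'\mid V=v]=\frac{y+vx}{1+vxy}\quad(v=\pm1)
\]
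lie in $(-1,1)$.  They satisfy
\begin{gather}
 \E[V\theta^+(V)]=x,\qquad \E\,\theta^+(V)=y,\qquad
 I(\theta^-)+\E\,I(\theta^+(V))=I(x)+I(y),\label{eq:conserve}\\
 \begin{aligned}
 (\theta^-)^2&=x^2y^2,& z(\theta^-)&\le z(x)+z(y)-z(x)z(y),\\
 \E\,\theta^+(V)^2&\le x^2+y^2-x^2y^2,\qquad& \E\,z(\theta^+(V))&=z(x)z(y).
 \end{aligned}\label{eq:four}
\end{gather}
\end{lemma}

\begin{proof}
The indicator of $\{V=v\}$ is $(1+vUU')/2$.  This gives the formula for $\theta^+$ and
shows that the event has probability $(1+vxy)/2$.  The identities~\eqref{eq:conserve}
follow from $VU'=U$ and the chain rule for entropy.  Direct calculation gives
$z(\theta^+(v))=z(x)z(y)/(1+vxy)>0$, and hence $\E\,z(\theta^+(V))=z(x)z(y)$.  By Jensen's
inequality,
\[
 \E\,\theta^+(V)^2=1-\E\,z(\theta^+(V))^2\le1-(1-x^2)(1-y^2).
\]
Finally, with $a=z(x)$ and $b=z(y)$, we have
$(a+b-ab)^2-z(xy)^2=2ab(1-a)(1-b)\ge0$.
\end{proof}

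For a vector of means define the potential
\[
 \Psi(\theta)=\Bigl(\sum_i\theta_i^2\Bigr)^{1/2}\Bigl(\sum_iz(\theta_i)\Bigr)^{1/2}.
\]
It is small compared with the length of $\theta$ when nearly all means are close to $0$,
and also when nearly all are close to $\pm1$.  Rounding will be easy in both cases.

Let $n$ be a power of two, and index the coordinates by $0,\dots,n-1$.  Each shift
$c\in\{1,\dots,n-1\}$ splits them into the pairs $P=(i,i')$ with $i<i'=i\oplus c$, where
$\oplus$ is bitwise addition modulo $2$.  Apply Lemma~\ref{lem:pair} to
$(\theta_i,\theta_{i'})$ to obtain $V_P$, $\theta_P^-$, and $\theta_P^+$, and put
\[
 X_c^-=\sum_P(\theta_P^-)^2,\quad Z_c^-=\sum_Pz(\theta_P^-),\quad
 X_c^+=\sum_P\E\,\theta_P^+(V_P)^2,\quad Z_c^+=\sum_P\E\,z(\theta_P^+(V_P)).
\]

\begin{lemma}[A contracting shift]\label{lem:shift}
If $n\ge256$ is a power of two and $\theta\in(-1,1)^n$, then some shift $c$ satisfies
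\[
 \sqrt{X_c^-Z_c^-}+\sqrt{X_c^+Z_c^+}\le2^{-1/10}\,\Psi(\theta).
\]
\end{lemma}

\begin{proof}
Let $X$ and $Z$ be the averages of $\theta_i^2$ and $z(\theta_i)$, so that
$\Psi(\theta)=n\sqrt{XZ}$.  Every unordered pair of distinct indices belongs to exactly one
shift.  The right-hand sides in~\eqref{eq:four} are symmetric and nonnegative, so we may
add the diagonal terms when summing them over pairs.  With $\gamma=n^2/(2(n-1))$, the
averages over $c$ of $X_c^-$, $Z_c^-$, $X_c^+$, $Z_c^+$ are therefore at most
\[
 \gamma X^2,\qquad \gamma Z(2-Z),\qquad \gamma X(2-X),\qquad \gamma Z^2,
\]
respectively.  By two applications of Cauchy--Schwarz, the average of the left-hand side
of the claim is at most
\[
 \gamma\sqrt{XZ}\Bigl(\sqrt{X(2-Z)}+\sqrt{Z(2-X)}\Bigr)
 \le\gamma\sqrt{XZ}\,\sqrt{(X+Z)(4-X-Z)}.
\]
Since $X+Z\le5/4$, this is at most $\frac n{n-1}\frac{\sqrt{55}}8\Psi(\theta)$.  It remains
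to note that $\frac{256}{255}\frac{\sqrt{55}}8<0.931<2^{-1/10}$.
\end{proof}

\subsection{The rounding theorem}

\begin{theorem}[Rounding at information cost]\label{thm:round}
For every $m\ge2$ there is a prefix-free set of binary words with a decoding map into
$\{\pm1\}^m$, computable in time $\widetilde O(m)$, such that the following holds.  Given
rational vectors $\theta\in(-1,1)^m$ and $\phi\in\Q^m$, a deterministic polynomial-time
algorithm finds a word $\word$ whose decoded vector $u$ satisfies
\[
 \len(\word)+\langle\phi,u-\theta\rangle
 \le\sum_iI(\theta_i)+Cm^{10/11}\log m.
\]
The constant $C$ is absolute, and the decoder depends on neither $\theta$ nor $\phi$.
\end{theorem}

\begin{proof}
The proof has four steps.

\step{Step 1: the inductive statement.}
Split the coordinates into groups whose sizes are distinct powers of two.  On groups of
size below $256$, write out the signs that minimize $\langle\phi,u\rangle$; these groups
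contribute $O(1)$ to the left-hand side.  The error terms of the other groups are dominated
by a geometric series.  We may thus assume $m=2^k$ with $k\ge8$.

Put $k_0=\max\{8,\lceil k/11\rceil\}$.  For $k_0\le j\le k$ we construct a code for vectors
of length $n=2^j$ and an encoder which, on every input $(\theta,\phi)$, achieves
\begin{equation}\label{eq:induct}
 \len(\word)+\langle\phi,u-\theta\rangle\le\sum_iI(\theta_i)+a_j\Psi(\theta)+b_j,
\end{equation}
where
\[
 a_j=k_02^{-(j-k_0)/10},\qquad b_j=(2k_0+7)2^{j-k_0}-j-4.
\]
Note that $b_{k_0}=k_0+3$ and $b_j=2b_{j-1}+j+2$.  Since $\Psi(\theta)\le n$, the case
$j=k$ gives the stated bound.

\step{Step 2: the base case $j=k_0$.}
After a flag bit, a word contains either all $n$ signs, or a default sign, the number of
exceptions to it, and their positions.  The first form has length $n+1$.  The second has
length $k_0+3+k_0q$ when there are $q$ exceptions.

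For $\tau$ uniform in $[-1,1]$, let $u_i=1$ if $\tau<\theta_i$ and $u_i=-1$ otherwise.  Then
$\E u=\theta$.  Let $X,Z$ be as in the proof of Lemma~\ref{lem:shift}, so that $X+Z\ge1$.

If $Z\ge1/2$, use the second form, with default $+1$ exactly when $\tau<0$.  Coordinate $i$
is an exception with probability $|\theta_i|/2$, so $\E q\le n\sqrt X/2\le\Psi(\theta)$.
If $Z<1/2$, then $X>1/2$, and we use the first form.  By~\eqref{eq:scalar},
\[
 n-\sum_iI(\theta_i)\le2nZ\le2\sqrt2\,\Psi(\theta)\le k_0\Psi(\theta).
\]
In both cases~\eqref{eq:induct} holds in expectation.  At most $n+1$ vectors $u$ occur as
$\tau$ varies.  The encoder tries each with its shortest word and keeps the best.

\step{Step 3: the recursion.}
Let $j>k_0$.  A word consists of a shift $c$, written in $j$ bits, followed by two words
$\word^-,\word^+$ of the code for length $n/2$.  If these decode to $v$ and $v'$, the
output on the pair $P=(i,i')$ is
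\[
 u_i=v_Pv'_P,\qquad u_{i'}=v'_P.
\]
Recall that $\sqrt{ab}=\inf_{\lambda>0}\frac12(\lambda a+\lambda^{-1}b)$ for $a,b\ge0$.  By
Lemma~\ref{lem:shift} the encoder can choose $c$ and a rational $\lambda>0$ with
\begin{equation}\label{eq:choice}
 \sqrt{X_c^-Z_c^-}+\tfrac12\bigl(\lambda X_c^++\lambda^{-1}Z_c^+\bigr)
 \le2^{-1/10}\Psi(\theta)+1/k_0.
\end{equation}
For each pair $P=(i,i')$ and $\sigma=\pm1$ define
\[
 F_P(\sigma)=(\sigma\phi_i+\phi_{i'})\,\theta_P^+(\sigma)+I(\theta_P^+(\sigma))
 +\frac{a_{j-1}}2\Bigl(\lambda\,\theta_P^+(\sigma)^2+\lambda^{-1}z(\theta_P^+(\sigma))\Bigr).
\]
A function of one sign is affine, so
\[
 F_P(\sigma)=\E F_P(V_P)+\phi_P^-\,(\sigma-\theta_P^-),
 \qquad \phi_P^-:=\tfrac12\bigl(F_P(1)-F_P(-1)\bigr).
\]
The first recursive call has means $\theta^-$.  Its cost vector is $\phi^-$, with each entry
replaced by a rational within $1/n$.  This replacement changes
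$\langle\phi^-,v-\theta^-\rangle$ by at most $1$.  The call returns $\word^-$ and $v$ with
\begin{equation}\label{eq:first}
 \len(\word^-)+\sum_PF_P(v_P)
 \le\sum_P\E F_P(V_P)+\sum_PI(\theta_P^-)+a_{j-1}\sqrt{X_c^-Z_c^-}+b_{j-1}+1.
\end{equation}
The second call has means $\theta_P^+(v_P)$ and costs $\phi_P^+=v_P\phi_i+\phi_{i'}$.  It
returns $\word^+$ and $v'$, and $\langle\phi^+,v'\rangle=\langle\phi,u\rangle$.  Bound the
potential in~\eqref{eq:induct} by $\sqrt{ab}\le\frac12(\lambda a+\lambda^{-1}b)$.  The
definition of $F_P$ then gives
\begin{equation}\label{eq:second}
 \len(\word^+)+\langle\phi,u\rangle\le\sum_PF_P(v_P)+b_{j-1}.
\end{equation}
By~\eqref{eq:conserve},
\[
 \sum_P\E F_P(V_P)+\sum_PI(\theta_P^-)
 =\langle\phi,\theta\rangle+\sum_iI(\theta_i)
 +\frac{a_{j-1}}2\bigl(\lambda X_c^++\lambda^{-1}Z_c^+\bigr).
\]
Add~\eqref{eq:first} and~\eqref{eq:second}, include the $j$ bits of the shift, and
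use~\eqref{eq:choice} with $a_{j-1}\le k_0$.  We obtain
\[
 \len(\word)+\langle\phi,u-\theta\rangle
 \le\sum_iI(\theta_i)+2^{-1/10}a_{j-1}\Psi(\theta)+2b_{j-1}+j+2,
\]
which is~\eqref{eq:induct}.

\step{Step 4: running time.}
Put $L=4nk_0$.  Since $X_c^+,Z_c^+\le n$, restricting $\lambda$ to $[1/L,L]$ raises the
infimum over $\lambda$ in~\eqref{eq:choice} by at most $n/L$.  On that interval the
expression is $nL^2$-Lipschitz in $\lambda$.  Hence a search over all shifts and a grid of
polynomial size, with evaluations to inverse-polynomial accuracy,
achieves~\eqref{eq:choice}.

There are fewer than $2m$ calls, nested to depth at most $\log_2m$.  From one depth to the
next, the bit length of a mean at most doubles, up to an additive constant.  The same is
true of $\phi^+$.  The entries of $\phi^-$ are bounded by $2\norm\phi_\infty+1+k_0L$ and
are kept to $O(\log m)$ fractional bits.  All numbers therefore have polynomial length.
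The decoder performs $O(m)$ operations on signs and indices at each depth.
\end{proof}

\section{Euclidean covering in polynomial time}\label{sec:cover}

To describe every point of a ball of radius $\rho_0$ in dimension $m$ to within $\rho$, one
needs about $m\log_2(\rho_0/\rho)$ bits, by comparison of volumes.  We approach this bound
by repeatedly subtracting small multiples of sign vectors.

\begin{theorem}[Covering at the volume bound]\label{thm:cover}
Fix an integer $B\ge1$.  For every $m\ge m_0(B)$ there is a prefix-free set of words that
decode to vectors in $\Q^m$, with the following property.  Suppose that $x\in\Q^m$, that
$\rho^2$ and $\eta$ are rational, and that
\[
 \norm x_2\le m^B,\qquad \rho\ge m^{-B},\qquad m^{-1/33}\le\eta\le(\log_2m)^{-2}.
\]
Put $\ell=\log_2\max\{1,\norm x_2/\rho\}$.  Then a deterministic polynomial-time algorithm
finds a word $\word$ whose decoded vector $y$ satisfies
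\[
 \norm{x-y}_2\le\min\{\rho,\norm x_2\},
 \qquad
 \len(\word)\le(1+C\eta\log m)\,m\ell+C\eta m,
\]
with $C$ absolute.  The entries of $y$ are dyadic rationals of $O(B\log m)$ bits, and
$\word$ is decoded in time $\widetilde O(m(1+\ell\eta^{-3}))$.
\end{theorem}

\begin{proof}
Let $L=\lceil\log_2m\rceil$.  Choose $\tau\in[C_2L\eta,2C_2L\eta]$ so that $(1+\tau)/\ln2$
is a rational of $O(L)$ bits; the absolute constant $C_2$ is fixed below.  For $m\ge m_0$
we have $\tau\le1$.

The encoder maintains a residual $q$, initially $x$, and performs moves as long as
$\norm q_2>\rho$.  A move subtracts a vector from $q$ and writes a description of that
vector.  The decoder adds up the described vectors.  A two-bit tag distinguishes the two
kinds of move and the end of the word.  For a move from $q$ to $q'$, put
$\sigma^2=\norm q_2^2/m$ and define its gain
\begin{equation}\label{eq:gain}
 G:=\frac{\norm q_2^2-\norm{q'}_2^2}{2\sigma^2\ln2}
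 \le m\log_2\frac{\norm q_2}{\norm{q'}_2}.
\end{equation}
The inequality is $1-a\le\ln(1/a)$.  We show that every move is written in at most
$(1+\tau)G$ bits.  In particular the residual norm decreases.  Each move uses a step size
$\Delta=2^e$ with $|e|=O(BL)$, and $e$ is written in $L$ bits.

\step{Coordinate moves.}
Suppose $q_i^2\ge8L\sigma^2$ for some $i$.  Take $|q_i|/2<\Delta\le|q_i|$ and move $q_i$
towards zero by $\Delta$.  This removes at least three quarters of $q_i^2$, so
$G\ge3L/\ln2\ge4L$.  The tag, index, sign, and exponent occupy $2L+3\le G$ bits.

\step{Sign moves.}
Otherwise take $\eta\sigma/2<\Delta\le\eta\sigma$ and put $\theta=\Delta q/\sigma^2$.  This
vector is rational, and
\[
 \theta_i^2\le8L\eta^2<1,\qquad
 \tfrac14m\eta^2<\norm\theta_2^2=m\Delta^2/\sigma^2\le m\eta^2.
\]
Apply Theorem~\ref{thm:round} with $\phi=-(1+\tau)\theta/\ln2$, and set $q'=q-\Delta u$.
Let $G_0=\norm\theta_2^2/(2\ln2)\ge m\eta^2/6$.  Expanding the square gives
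\[
 G=\frac{\langle\theta,u\rangle}{\ln2}-G_0
  =G_0+\frac{\langle\theta,u-\theta\rangle}{\ln2},
 \qquad\text{so}\qquad
 \langle\phi,u-\theta\rangle=-(1+\tau)(G-G_0).
\]
By~\eqref{eq:scalar}, $\sum_iI(\theta_i)\le G_0+8Lm\eta^4$.  Also $m^{10/11}\le m\eta^3$.
For an absolute constant $C_1$, the length of the move, with its tag and exponent, is
therefore at most
\[
 G_0+(1+\tau)(G-G_0)+C_1Lm\eta^3=(1+\tau)G-\tau G_0+C_1Lm\eta^3.
\]
With $C_2=6(C_1+1)$ this is at most $(1+\tau)G-m\eta^3$.  Since lengths are nonnegative,
$G\ge m\eta^3/2$.  In the other direction,
$G\le\langle\theta,u\rangle/\ln2\le m\eta/\ln2$.

\step{Summation.}
By~\eqref{eq:gain}, the gains of the moves that leave $\norm{q'}_2>\rho$ sum to at most
$m\ell$.  Every gain is at least $1$, so the process stops after at most $m\ell+1$ moves.
The last move has length $O(\eta m)$, whichever kind it is.  This proves the length bound.
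Every subtracted vector has dyadic entries of $O(BL)$ bits, so the encoder runs in
polynomial time.  There are at most $1+2\ell\eta^{-3}$ sign moves, which gives the decoding
time.
\end{proof}

\section{Reconstruction on the cube}\label{sec:cube}

From now on fix an integer $D\ge65+d$.  Constants may depend on $d,r,s,D,R,R_0$, but not on
$f\in\F$ or its supply.  A computation is \emph{feasible at scale $t$} if it consults only
stages $j=O(\log t)$ of the supply, and takes time polynomial in $t$ and in the length of
the boxes and codes at those stages.

\subsection{Rational partitions of unity}

Let $\varphi$ be a nondecreasing $C^r$ function which is $0$ on $(-\infty,0]$, is $1$ on
$[1,\infty)$, and is a rational polynomial in between.  Put
$\Omega_\delta=(\delta,1-\delta)^d$ and
\[
 \zeta_\delta(x)=\prod_{i=1}^d\varphi(x_i/\delta-2)\,\varphi((1-x_i)/\delta-2).
\]
This cutoff equals $1$ on $\Omega_{3\delta}$ and vanishes outside $\Omega_{2\delta}$.  Its
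derivatives of order $l\le r$ are $O(\delta^{-l})$.

For an integer $n\ge2$ and $a\in\{0,\dots,n\}^d$, the functions
\[
 \chi_a(x)=\prod_{i=1}^d\bigl(\varphi(nx_i-a_i+1)-\varphi(nx_i-a_i)\bigr)
\]
form a partition of unity on $\Omega$, and $\chi_a$ vanishes there outside the box
$O_a=\Omega\cap n^{-1}(a+(-1,1)^d)$.  Let $\Pi_a$ be the $L^2(O_a)$ projection onto
polynomials of degree less than $r+\alpha$, and put $S_nh=\sum_a\chi_a\Pi_ah$.  By the
\emph{coefficients} of $S_nh$ we mean those of the polynomials $\Pi_ah$ in the variable
$nx-a$.

For $l\le s$ and $k\in\{r,r+\alpha\}$, the Bramble--Hilbert
lemma~\cite[Ch.~4]{BrennerScott} gives $|h-\Pi_ah|_{l,O_a}\le Cn^{l-k}|h|_{k,O_a}$.  The
product rule and bounded overlap then give the usual partition-of-unity
estimate~\cite{MelenkBabuska}
\begin{equation}\label{eq:BH}
 |h-S_nh|_{l,E}\le Cn^{l-k}|h|_{k,E^*},
\end{equation}
where $E^*$ is the union of the boxes $O_a$ that meet the open set $E$.

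\subsection{An exact periodic part}

The next lemma removes two obstacles.  The function $f$ is not periodic, and its
coefficients can be computed only approximately.  Both defects go into a remainder that has
extra smoothness in the interior.

\begin{lemma}[Splitting]\label{lem:split}
Given $f\in\F$ and a supply, there are dyadic rationals $c_\xi$,
$\xi\in\Z^d\setminus\{0\}$, such that $g=\sum_\xi c_\xi e_\xi$ and $w=f-g$ have the
following properties.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\sum_\xi A(|\xi|)^2c_\xi^2\le R^2$, and every nonzero $c_\xi$ satisfies
$|c_\xi|\ge\frac12|\xi|^{-2r-d}$.
\item $|w|_0+|w|_r\le C$, and $|w|_{r+\alpha,\Omega_\delta}\le C\delta^{-\alpha}$ for
$0<\delta<1/4$.
\item The exact computation of $c_\xi$ is feasible at scale $2|\xi|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\hat c_\xi=\langle f,e_\xi\rangle_r/A(|\xi|)^2$ and $\hat g=\sum_\xi\hat c_\xi e_\xi$.
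By orthogonality,
\[
 \sum_\xi A(|\xi|)^2\hat c_\xi^{\,2}+|f-\hat g|_r^2=|f|_r^2\le R^2.
\]
The difference $f-\hat g$ is $\langle\cdot,\cdot\rangle_r$-orthogonal to the constants and
to all $e_\xi$.  It is therefore orthogonal to all smooth periodic functions, and in
particular to $C_c^\infty(\Omega)$.  Thus $\Delta^r(f-\hat g)=0$ in $\Omega$, where $\Delta$
is the Laplacian.

We use interior regularity for this elliptic operator~\cite[\S4.4]{Hormander} in its scaled
form.  If $h$ is square integrable and $\Delta^rh=0$ on a cube $O$ of side $2\delta$, then
$h$ is smooth, and $|h|_{\alpha,O'}\le C\delta^{-\alpha}|h|_{0,O}$ on the concentric cube
$O'$ of side $\delta$.  Cover $\Omega_\delta$ by cubes $O'$ whose doubles lie in $\Omega$
and have bounded overlap.  Applying the estimate to the derivatives of $f-\hat g$ of order
$r$ gives
\begin{equation}\label{eq:interior}
 |f-\hat g|_{r+\alpha,\Omega_\delta}\le C\delta^{-\alpha}.
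\end{equation}

Next we approximate $\hat c_\xi$.  The derivatives of $e_\xi$ of order $r$ are uniformly
$O(A(|\xi|))$, and $\zeta_\delta\ne1$ only on a set of measure $O(\delta)$.  Inserting
$\zeta_\delta$ in the integral that defines $\hat c_\xi$ therefore changes $\hat c_\xi$ by
$O(\sqrt\delta)$.  After integration by parts the modified value is $\int f\psi$, where
\[
 \psi=\frac{(-1)^r}{A(|\xi|)^2}\sum_{\mathbf i\in\{1,\dots,d\}^r}
 \partial_{\mathbf i}\bigl(\zeta_\delta\,\partial_{\mathbf i}e_\xi\bigr),
 \qquad |\psi|\le C(|\xi|/\delta)^r.
\]
By~\eqref{eq:supply},
\[
 \Bigl|\hat c_\xi-\int f_j\psi\Bigr|\le C\sqrt\delta+C2^{-j}(|\xi|/\delta)^r.
\]
To evaluate the integral, approximate $\psi$ uniformly by a rational piecewise polynomial
using Taylor series, and integrate exactly.  Thus $\hat c_\xi$ can be computed feasibly to
any accuracy that is inverse polynomial in $2|\xi|$.

Let $\gamma_\xi$ be the largest power of two not exceeding $|\xi|^{-2r-d}$.  Using values of
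$\delta$ and $j$ that depend only on $\xi$, compute an element of $\gamma_\xi\Z$ within
$\gamma_\xi$ of $\hat c_\xi$.  If it is nonzero, move it by $\gamma_\xi$ towards zero.  Call
the result $c_\xi$.  Then $|c_\xi|\le|\hat c_\xi|$ and $|c_\xi-\hat c_\xi|\le2\gamma_\xi$,
which proves (i) and (iii).  From (i) we get $|w|_0\le R_0+R$ and $|w|_r\le2R$.  Finally
\[
 |\hat g-g|_{r+\alpha}^2\le C\sum_\xi|\xi|^{4\alpha-4r-2d}\le C,
\]
and together with~\eqref{eq:interior} this proves (ii).
\end{proof}

\subsection{Conventional codes for the two parts}

Let $\Xi_t=\{\xi\in\Z^d:0<|\xi|\le t^D\}$.

\begin{lemma}[Synthesis at level $t$]\label{lem:synth}
The following hold for all sufficiently large integers $t$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item A computation feasible at scale $t$ produces a string of $O(t^{Dd-3}\log t)$ bits
that determines a conventional code $w_t$ with $\norm{w-w_t}\le Ct^{-D\alpha-1}$.
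\item Let $h=\sum_{\xi\in\Xi_t}y_\xi e_\xi$ have dyadic coefficients of $O(\log t)$ bits,
and suppose $|h|_r\le2R$.  A fixed algorithm turns $(y_\xi)$ into a conventional code
$[h]_t$ with $\norm{h-[h]_t}\le Ct^{-D\alpha-1}$.
\end{enumerate}
Given the string and $(y_\xi)$, the code $w_t+[h]_t$ can be written out in time
$\widetilde O(t^{(D+1)d})$.
\end{lemma}

\begin{proof}
Let $n$ be the power of two in $[t^{D+1},2t^{D+1})$, and put $n'=t^{D-3}$ and
$\delta=t^{-d-3}$.  Then $2/n\le2/n'\le\delta$.

For (i), consider
\[
 w^*=(1-\zeta_\delta)S_nw+\zeta_\delta S_{n'}w.
\]
The boxes of the $n'$-grid that meet $\Omega_{2\delta}$ lie in $\Omega_\delta$.
Apply~\eqref{eq:BH} with $k=r$ on the $n$-grid and with $k=r+\alpha$ on the $n'$-grid.  The
product rule and Lemma~\ref{lem:split}(ii) give
\[
 \norm{w-w^*}\le Cn^{-\alpha}+C(n')^{-2\alpha}\delta^{-\alpha}
 \le Ct^{-(D+1)\alpha},
\]
where we used $2(D-3)-(d+3)\ge D+1$.  The number of coefficients that enter $w^*$ is
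$O(\delta n^d+(n')^d)=O(t^{Dd-3})$.

Each coefficient is the integral of $w$ against a known piecewise polynomial of $L^2$ norm
$O(n^{d/2})$.  Changing all coefficients by at most $\beta$ changes $w^*$ by $O(n^s\beta)$
in norm.  Hence $O(\log t)$ bits per coefficient suffice, and we let $w_t$ be $w^*$ with
these rounded coefficients.  They can be computed feasibly, because
$f_j-\sum_{|\xi|\le Y}c_\xi e_\xi$ is within $2^{-j}+R/A(Y)$ of $w$ in $L^2$, and it is
enough to take $2^j$ and $Y$ polynomial in $t$.

For (ii), \eqref{eq:BH} gives $\norm{h-S_nh}\le Cn^{-\alpha}$.  It remains to compute the
coefficients of $S_nh$ to $O(\log t)$ bits.  The boxes $O_a-a/n$ have only $3^d$ possible
shapes.  For a fixed shape, each coefficient of $\Pi_ae^{2\pi i\xi\cdot x}$ is
$e^{2\pi i\xi\cdot a/n}$ times a fixed entire function of $\xi/n$.  Since $|\xi|\le n$, that
function can be evaluated from its Taylor series in polylogarithmic time.  All coefficients
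are therefore obtained from a bounded number of fast Fourier transforms of size $n^d$, in
$O(\log t)$-bit arithmetic.

The sum $w_t+[h]_t$ lives on a tensor grid with $O(n^d)$ cells.  It has bounded degree and
rational coefficients of $O(\log t)$ bits, which gives the last assertion.
\end{proof}

\section{Proof-carrying refinement at entropy cost}\label{sec:main}

\subsection{The compiler}

\begin{theorem}[Entropy-cost evidence transport]\label{thm:main}
Fix integers $d\ge1$, $0\le s<r$, and $D\ge65+d$, and rationals $0<R\le R_0$.  Let
$\alpha=r-s$, let $\Lambda=\varepsilon^{-1/\alpha}$, and let $\kappa$ be as
in~\eqref{eq:kappa}.  There are a format of layered certificates and a deterministic
compiler with the following property.  Assume:
\begin{enumerate}[label=(A\arabic*),itemsep=2pt]
\item \textbf{Regularity.} $f\in W^{r,2}((0,1)^d)$, with $|f|_r\le R$ and $|f|_0\le R_0$.
\item \textbf{Local evidence.} The compiler has access to a supply for $f$.
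\end{enumerate}
Then for every rational $0<\varepsilon\le1$ the compiler outputs an
$\varepsilon$-certificate $\mathcal C(\varepsilon)$, and the following hold.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item \textbf{Size.}
\[
 \boxed{\ \len\mathcal C(\varepsilon)
 \le\kappa\Bigl(\frac R\varepsilon\Bigr)^{d/\alpha}+O\bigl(\Lambda^{d-1/D}\bigr).\ }
\]
The evidence parts account for only $O(\Lambda^{d-1/D})$ of these bits.
\item \textbf{Persistence.} If $\varepsilon\le\varepsilon'\le1$, then
$\mathcal C(\varepsilon')$ is a prefix of $\mathcal C(\varepsilon)$.  The certificates
determine a fast Cauchy name of $f$, together with derivations of its Cauchy inequalities.
\item \textbf{Compilation.} $Q_{\rm target}=0$.  Only stages $j=O(\log(2/\varepsilon))$ of
the supply are consulted, and the running time is polynomial in $1/\varepsilon$ and in the
length of the input read.
\item \textbf{Verification.} All inference checks together take time $O(\Lambda^d)$.
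Unpacking all approximants, which is needed for the leaf checks, takes time
$O(\Lambda^{d+(d+6)/D})$.
\end{enumerate}
The implied constants depend only on $d,r,s,D,R,R_0$.  The constant $\kappa$ in
\textup{(i)} cannot be lowered in any format whose certificates determine their
approximants.
\end{theorem}

\begin{proof}
The last assertion follows from Proposition~\ref{prop:lower}, since every trigonometric
polynomial with rational coefficients has a computable supply.  For the others we construct
one infinite sequence of blocks that does not depend on $\varepsilon$.  Take $c_\xi$, $g$,
and $w$ from Lemma~\ref{lem:split}, and put
\[
 m_t=\#\Xi_t=\omega_dt^{Dd}(1+O(t^{-D})),\qquad A_t=A(t^D),\qquad
 J_t=\sum_{\xi\in\Xi_t}A(|\xi|)^2c_\xi^2\le R^2.
\]
Write $c^{(t)}=(c_\xi)_{\xi\in\Xi_t}$.  By~\eqref{eq:A} there is an integer $C_3$ such that
\[
 q_t:=1+\frac{D\alpha}t+\frac{C_3}{t^2}\ge\frac{A_t}{A_{t-1}}\qquad(t\ge2).
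\]
Let $B=3r+d+1$, and let $t_0$ be a sufficiently large constant.

\step{Step 1: successive refinement of the periodic part.}
We construct vectors $y^{(t)}\in\Q^{\Xi_t}$, determined by the blocks up to $t$, such that
\begin{equation}\label{eq:invariant}
 A_t^2\,\bigl\lVert c^{(t)}-y^{(t)}\bigr\rVert_2^2\le J_t.
\end{equation}
Block $t_0$ stores $y^{(t_0)}=c^{(t_0)}$ exactly, in $O(1)$ bits.  For $t>t_0$, extend
$y^{(t-1)}$ by zeros and put $x=c^{(t)}-y^{(t-1)}$.  The new frequencies satisfy
$A(|\xi|)\ge A_{t-1}$, so~\eqref{eq:invariant} at level $t-1$ gives
\begin{equation}\label{eq:before}
 A_{t-1}^2\norm x_2^2\le J_t.
\end{equation}
Apply Theorem~\ref{thm:cover} to $x$ with
\[
 m=m_t,\qquad \eta=t^{-2},\qquad \rho=\max\{\norm x_2/q_t,\ m_t^{-B}\}.
\]
Its hypotheses hold for large $t$, because $\norm x_2\le R$, $m_t\ge t^{66}$, and
$\log m_t=O(\log t)$.  Store the resulting word $\word_t$ in block $t$, and add its decoded
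vector to $y^{(t-1)}$ to obtain $y^{(t)}$.

If $J_t=0$, then $x=0$, and~\eqref{eq:invariant} holds because the error is at most
$\norm x_2$.  If $J_t>0$, then Lemma~\ref{lem:split}(i) and the choice of $B$ give
\[
 J_t\ge\tfrac14t^{-2D(2r+d)}\ge A_t^2m_t^{-2B}.
\]
Also $A_t^2\norm x_2^2/q_t^2\le J_t$ by~\eqref{eq:before}.  Hence $A_t^2\rho^2\le J_t$, which
proves~\eqref{eq:invariant}.

In this application $\ell\le\log_2q_t\le(q_t-1)/\ln2$.  Therefore
\begin{equation}\label{eq:wordlen}
 \len(\word_t)\le\bigl(1+O(t^{-2}\log t)\bigr)m_t\log_2q_t+O(t^{-2}m_t)
 \le\frac{D\alpha\,\omega_d}{\ln2}\,t^{Dd-1}+O(t^{Dd-2}).
\end{equation}

\step{Step 2: the approximants.}
Let $g_t=\sum_{\xi\in\Xi_t}y_\xi^{(t)}e_\xi$.  Since $A(|\xi|)\ge A_t$ outside $\Xi_t$,
\eqref{eq:invariant} gives
\[
 A_t^2\norm{g-g_t}^2\le J_t+\sum_{\xi\notin\Xi_t}A(|\xi|)^2c_\xi^2\le R^2.
\]
Since $A(|\xi|)\le A_t$ on $\Xi_t$, it also gives
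\[
 |g_t|_r\le\sqrt{J_t}+A_t\bigl\lVert c^{(t)}-y^{(t)}\bigr\rVert_2\le2R.
\]
The entries of $y^{(t)}$ are dyadic rationals of $O(\log t)$ bits, so
Lemma~\ref{lem:synth}(ii) applies to $g_t$.  Complete the code part of block $t$ with the
string from Lemma~\ref{lem:synth}(i), and define $p_t=[g_t]_t+w_t$.  Then
\begin{equation}\label{eq:error}
 \norm{f-p_t}\le R/A_t+Ct^{-D\alpha-1}.
\end{equation}

\step{Step 3: the evidence.}
Let $\mathcal E_t$ consist of the $N_t=t^{(D-3)d}$ grid cubes of side $t^{3-D}$, and let
$\mu_t=t^{-D\alpha-1}/N_t$.  By exact arithmetic the compiler finds
\[
 k_E=\bigl\lceil\norm{f_{j_t}-p_t}_E/\mu_t\bigr\rceil+2,
 \qquad K_t=\Bigl\lceil\Bigl(\sum_Ek_E^2\Bigr)^{1/2}\Bigr\rceil.
\]
Both checks in~\eqref{eq:checks} hold by construction.  By~\eqref{eq:supply} we have
$k_E\mu_t\le\norm{f-p_t}_E+4\mu_t$.  Minkowski's inequality, \eqref{eq:error},
and~\eqref{eq:A} now give
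\begin{equation}\label{eq:epst}
 \varepsilon_t\le\norm{f-p_t}+\bigl(4\sqrt{N_t}+1\bigr)\mu_t
 \le\frac R{(2\pi t^D)^\alpha}\Bigl(1+\frac{C_4}t\Bigr)
\end{equation}
for a constant $C_4>0$.  All these integers have $O(\log t)$ bits, so the evidence part has
length $O(t^{Dd-3}\log t)$.  Writing the length of each part in front of it makes the block
self-delimiting and costs $O(\log t)$ further bits.

\step{Step 4: size and persistence.}
Let $T(\varepsilon)$ be the least $t\ge t_0$ with $\varepsilon_t<\varepsilon$, and let
$\mathcal C(\varepsilon)$ consist of the blocks up to $T=T(\varepsilon)$.  Define $T_*$ by
$(2\pi T_*^D)^\alpha=R/\varepsilon$, so that $T_*\asymp\Lambda^{1/D}$.  If $t\ge t_0$ and
$t\ge T_*+C_4$, then~\eqref{eq:epst} gives
\[
 \frac{\varepsilon_t}\varepsilon
 \le\Bigl(\frac{T_*}t\Bigr)^{D\alpha}\Bigl(1+\frac{C_4}t\Bigr)
 \le\Bigl(1-\frac{C_4}t\Bigr)\Bigl(1+\frac{C_4}t\Bigr)<1.
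\]
Hence $T\le T_*+O(1)$.  Apart from $\word_t$, block $t$ has $O(t^{Dd-2})$ bits.
Summing~\eqref{eq:wordlen} yields
\[
 \len\mathcal C(\varepsilon)
 \le\frac{\alpha\,\omega_d}{d\ln2}\,T^{Dd}+O(T^{Dd-1})
 \le\kappa\Bigl(\frac R\varepsilon\Bigr)^{d/\alpha}+O\bigl(\Lambda^{d-1/D}\bigr).
\]
The evidence parts lie within the error term, so (i) holds.

The function $T(\varepsilon)$ is nonincreasing, which gives the prefix property.  Put
$\nu_\infty(i)=p_{T(2^{-i-1})}$.  These codes converge to $f$.  For $i'\ge i$, two
aggregation nodes and the triangle inequality derive
$\norm{\nu_\infty(i')-\nu_\infty(i)}<2^{-i}$.  This proves (ii).

\step{Step 5: time.}
Block $t$ is computed from its predecessors feasibly at scale $t$.  This follows from
Theorem~\ref{thm:cover}, Lemmas~\ref{lem:split} and~\ref{lem:synth}, and $j_t=O(\log t)$.
Only the supply is consulted, so (iii) holds.

The inference checks need one pass through the string and
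$\sum_{t\le T}O(N_t\log^2t)=O(T^{Dd})$ further operations.  Since $\ell=O(1/t)$ and
$\eta^{-3}=t^6$, the word $\word_t$ is decoded in time $\widetilde O(t^{Dd+5})$.  The code
$p_t$ is then written out in time $\widetilde O(t^{Dd+d})$.  The sum over $t\le T$ is
$O(T^{Dd+d+6})$, which proves (iv).
\end{proof}

\subsection{The interval case}

We recall the part of the hypotheses of~\cite[Thm.~7.4]{Ballus} that we need.  Let
$d=s=1$, let $r\ge2$, and let $h_n=h_02^{-n}$ with $h_0\in(0,1]$ rational.  Hypothesis (H1)
provides covers of $(0,1)$ by $M_n\asymp h_n^{-1}$ rational intervals $V_{n,a}$.  Hypothesis
(H3) provides a rational $R\ge|f|_r$, which we take positive, and codes $u_{n,a}$ with
accepted evidence for
\begin{equation}\label{eq:H3}
 |f-u_{n,a}|_{0,V_{n,a}}\le C_0h_n^r|f|_{r,V_{n,a}},\qquad
 |f-u_{n,a}|_{1,V_{n,a}}\le C_1h_n^{r-1}|f|_{r,V_{n,a}}.
\end{equation}

\begin{corollary}[Sharp size in $W^{1,2}(0,1)$]\label{cor:interval}
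Under \textup{(H1)} and \textup{(H3)} alone, the supplied evidence can be compiled, with
$Q_{\rm target}=0$, into nested layered $\varepsilon$-certificates of size at most
\[
 \boxed{\ \frac{r-1}{\pi\ln2}\Bigl(\frac R\varepsilon\Bigr)^{1/(r-1)}
 +O\bigl(\varepsilon^{-65/(66(r-1))}\bigr).\ }
\]
The implied constant depends only on $r$, $R$, and a bound for $|f|_0$.  The compiler reads
only levels $n=O(\log(2/\varepsilon))$, and the inference checks take time
$O(\varepsilon^{-1/(r-1)})$.
\end{corollary}

\begin{proof}
The bounds~\eqref{eq:H3} imply
$\norm{f-u_{n,a}}_{V_{n,a}}\le\tau_n:=(C_0+C_1)Rh_n^{r-1}$.  Since
$M_n\tau_n^2=O(h_n^{2r-3})=O(2^{-n})$, a level $n=2j+O(1)$ serves as stage $j$ of a supply.
Apply Theorem~\ref{thm:main} with $D=66$ and $\omega_1=2$.
\end{proof}

The level selector of~\cite{Ballus} satisfies $M_{m(\varepsilon)}\asymp\Lambda$, and the
encoding hypothesis (H6) there forces $B_n=\Omega(M_n\log M_n)$.  Whenever the earlier
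theorem applies, our certificates therefore have size
$O(B_{m(\varepsilon)}/\log(2/\varepsilon))$.  With their whole history included, they are
asymptotically shorter than the finest coefficient list.

\subsection{Why the supplied records cannot be copied}

Some of the supplied history can be retained literally at negligible cost.  The next
statement locates the level at which this stops being possible.

\begin{proposition}[Threshold for literal retention]\label{prop:verbatim}
Let $d=s=1$ and $r\ge2$, and put $n_*=\log_2\Lambda-\log_2\log_2\Lambda$.  Let
$n=n(\varepsilon)$ be a level, and let $\varepsilon\to0$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Assume all hypotheses of~\cite[Thm.~7.4]{Ballus}, with $\beta_n=O(n+1)$.  If
$n_*-n\to\infty$, then attaching the literal genealogy of that theorem through level $n$
adds $o(\Lambda)$ bits.
\item A format from which the supplied level-$n$ codes can be read back needs at least
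$nM_n-1$ bits in the worst case.  This is so even for the single function $f(x)=x^r$ and
codes with $O(n+1)$-bit coefficients.  The bound is not $O(\Lambda)$ if $n-n_*\to\infty$,
and it is $\Omega(\Lambda\log\Lambda)$ at $n=m(\varepsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $n_*2^{n_*}\sim\Lambda$.  By~\cite[Thm.~7.4]{Ballus}, the genealogy through level
$n$ has size $O(M_n\beta_n)=O((n+1)2^n)$, which gives (i).

For (ii), choose integers $0\le z_a<2^n$ freely, one for each patch, and put
$u_{n,a}(x)=x^r+z_a2^{-n}h_n^r$.  Since $|f|_{r,V}=r!\,|V|^{1/2}$, these codes
satisfy~\eqref{eq:H3} strictly with $C_0=C_1=1$.  The $2^{nM_n}$ choices must be recorded by
distinct strings.  The remaining claims follow from $M_n\asymp2^n$.
\end{proof}

The order obtained in~\cite{Ballus} is thus optimal for certificates that reproduce their
inputs.  In the example, the additional digits carry no information about $f$.  The two
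counterexamples in~\cite[\S7.4]{Ballus}, with slowly growing meshes and with oversized
witnesses, also concern literal retention.  For our compiler such inputs affect the running
time but not the size bound.

\section{Relation to earlier work}\label{sec:related}

\subsection{Certificates, entropy, and bit complexity}

The notions of supplied evidence, persistent genealogy, and target-query accounting are
taken from~\cite{Ballus}.  So is the convention of charging the leaf checks separately from
the rest of the verification.

The entropy exponent goes back to Kolmogorov and Tikhomirov~\cite{KT} and to Birman and
Solomjak~\cite{BirmanSolomjak}.  Cohen, Dahmen, Daubechies, and DeVore~\cite{CDDD} give
progressive encoders of optimal order for a wide range of Besov classes.  Compact
multigrid, introduced by Pan and Reif~\cite{PanReif} and developed by Bauer, Kohl,
McCormick, and Tamstorf~\cite{BauerEtAl}, stores discrete solutions with a bounded number
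of bits per unknown.  Removing the logarithm from a bare approximant is therefore not new.

Nor is the value of $\kappa$ as an entropy constant.  Sharp asymptotics for Hilbert
ellipsoids are due to Donoho~\cite{Donoho} and to Luschgy and
Pag\`es~\cite{LuschgyPages}.  Allard and B\"olcskei~\cite{AllardBolcskei24,AllardBolcskei25}
treat general domains and obtain second-order terms.  These upper bounds rest on the sphere
coverings of Rogers~\cite{Rogers}.  The invariant~\eqref{eq:invariant} is a worst-case form
of reverse water-filling, and its use at all levels parallels the successive refinability
of Gaussian sources~\cite{EquitzCover}.  What Theorem~\ref{thm:main} adds is that the sharp
constant is reached, with a power-saving error, by nested certificates compiled
deterministically in polynomial time from local evidence.

\subsection{Polar codes and efficient quantization}

The pair transform and the parameter $z$ are Ar\i kan's~\cite{Arikan}.  Korada and
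Urbanke~\cite{KoradaUrbanke} applied polarization to lossy source coding, and Liu, Shi, and
Ling~\cite{LiuShiLing} treated Gaussian sources.  Polynomial convergence rates, proved by
contracting a potential, appear in~\cite{GuruswamiXia,HassaniEtAl} and, for lossy coding,
in~\cite{GoldinBurshtein}.  Lemma~\ref{lem:shift} follows that method.  Pairings or kernels
adapted to known channels occur in~\cite{Mahdavifar,GRY}.  The closest relative of
Theorem~\ref{thm:round} is the polar channel simulator of Sriramu, Barz, Polito, and
Wagner~\cite{SriramuEtAl}, which uses randomness shared between encoder and decoder.

The guarantees in those works are probabilistic, whereas a bound on certificate size has to
hold for every input.  Theorem~\ref{thm:round} achieves this by writing the data-dependent
shifts into the word and by using the functions $F_P$ as pessimistic estimators in the
sense of Raghavan~\cite{Raghavan}.  We know of no earlier deterministic worst-case version
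with a power-saving error.

The outer loop of Theorem~\ref{thm:cover} is modelled on greedy residual quantization,
notably the sparse regression encoder of Venkataramanan, Sarkar, and Tatikonda~\cite{VST}.
At polynomial cost, that encoder approaches the optimum at an inverse-logarithmic rate, up
to iterated logarithms.  The coordinate moves resemble the coding of extreme coordinates by
No and Weissman~\cite{NoWeissman}.

\subsection{Boundary corrections}

Separating a trigonometric part from a harmonic or polyharmonic boundary correction is a
familiar device; see Saito and Remy~\cite{SaitoRemy} and Moisan~\cite{Moisan}.  In
Lemma~\ref{lem:split} the splitting is orthogonal in the top-order seminorm and the
coefficients are rounded towards zero.  These two choices keep the radius $R$ unchanged,
which is necessary for the sharp constant.

\section{Scope and limitations}\label{sec:limits}

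\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item Theorem~\ref{thm:main} concerns Hilbert Sobolev spaces of integer order on a cube.
The supplied covers may be adaptive, but the size bound refers to the class $\F$ and not to
a nonlinear approximation class.
\item Optimality means optimality of the leading term in the worst case over $\F$.  The
exponent in the error term has not been optimized.
\item The linear verification bound covers the inference checks only.  The conventional
codes of~\cite{Ballus} need no unpacking.  Ours need time $O(\Lambda^{1+7/D})$ on the
interval, and increasing $D$ weakens the error term in the size bound.
\item The compiler may read the supply to a depth that is a constant multiple of
$m(\varepsilon)$.  Its polynomial running time has high degree and the constants are large,
so the result is an asymptotic one.
\end{enumerate}

\section{Conclusion}

For Hilbert Sobolev balls on a cube, an approximant with a checkable refinement history
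needs no more bits, to leading order in the worst case, than an approximant with none.  On
the interval that number is $\frac{r-1}{\pi\ln2}(R/\varepsilon)^{1/(r-1)}$ for errors in
$W^{1,2}$.  A deterministic polynomial-time compiler reaches it at all tolerances along one
string, using only supplied local evidence.  The logarithm in the earlier bound is the
price of keeping the supplied records literally.

\end{document}
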